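# MMFL-AIGC: Min-Max Convergence of Federated Learning Empowered by Artificial Intelligence Generated Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning (FL) can use artificial intelligence-generated content (AIGC) to fill the classes missing from their data. Generated samples are imperfect, so training on them biases the model, and convergence bounds for such training stop at an error floor. This leaves open what a generator of a given quality is worth. We answer the question for convex losses. Suppose that the clients have average gradient heterogeneity $\Lambda$, which data synthesis reduces to $\theta\Lambda$. For $\rho$-smooth losses on a model set of diameter $D$, the min-max error after $T$ rounds is
$$\min\{\rho D^2/T^2,\ \Lambda D/T,\ \theta\Lambda D/T^{2/3}\},$$
up to constants and a factor $(\log T)^{1/3}$ in the last term. The upper bound has no floor and requires no similarity of Hessians. The lower bound covers all randomized protocols, with unlimited messages and any dimension-independent number of local gradient queries. Hence synthesis is polynomially weaker than an equal reduction of real heterogeneity, and its worst-case benefit ends after about $\theta^{-3}$ rounds. We also treat strongly convex losses and determine when a server should pay clients for synthesis.

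## I. Introduction

Federated learning trains a shared model on data that remain with the clients. Label skew is one of its main obstacles: a client that has never seen a class cannot train for it. Generative models offer a direct remedy, since each client can synthesize what it lacks [2]–[4].

Huang, Wu, Li and Chen [1] turned this remedy into an economic problem. They measure a generator by the largest gradient error between generated and real samples of the same class. Rebalancing then multiplies each client's gradient deviation by a factor $\theta$. They insert the reduced deviation into a convergence bound for federated averaging and optimize the server's rewards against that bound.

Their bound concerns one algorithm, and it tends to a positive constant as training continues. It therefore does not tell the server how much accuracy a generator can buy. Answering that question raises three difficulties. First, clients that share a generator share its bias, so averaging does not remove it. Second, the usual accelerated guarantees for learning with a proxy loss assume similar Hessians [7], [8], which a bound on gradient error does not provide. Third, a lower bound must give every client an accurate imitation of the other clients' losses and still force them to communicate.

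We address these difficulties and make the following contributions:

- *Training without an error floor.* With the synthesis rule and quality measure of [1], our algorithm approaches the optimal loss on real data at rate $\theta\Lambda D/T^{2/3}$. The guarantee allows stochastic local steps. This term has no further dependence on smoothness, dimension, or the numbers of clients and classes.
- *A matching lower bound.* No protocol improves the exponent $2/3$. Since real heterogeneity $\theta\Lambda$ permits the rate $\theta\Lambda D/T$, generated and real homogeneity are not interchangeable.
- *The server's optimal strategy.* We determine the server's optimal cost up to a logarithmic factor, and with it the range of accuracy requirements for which synthesis pays.

## II. System Model

This section describes the learning problem, the quality parameters and the admissible protocols, and then states the main result. Table I lists the notation.

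**Table I. Key notation.**

| Symbol | Description |
|---|---|
| $\nu_k,\ p^k$ | Weight and label distribution of client $k$ |
| $L_i,\ G_i$ | Loss on real and on generated data of class $i$ |
| $F_k,\ F_{k,A}$ | Local and AIGC-enhanced loss of client $k$ |
| $\lambda_k,\ \lambda_{k,A}$ | Their gradient deviations from the global loss |
| $\Lambda,\ \Lambda_A=\theta\Lambda$ | Weighted averages of these deviations |
| $D,\ \rho$ | Diameter of the model set, smoothness |
| $T,\ h$ | Number of rounds, local steps per round |

### A. AIGC-empowered Federated Learning

Clients $k=1,\dots,K$ have positive weights $\nu_k$ that sum to one. Client $k$ has label distribution $p^k$, and $p=\sum_k\nu_kp^k$. Models lie in a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter at most $D$. The local and global losses are
$$F_k=\sum_ip_i^kL_i,\qquad F=\sum_k\nu_kF_k=\sum_ip_iL_i .$$
Let $w^*$ minimize $F$ on $\mathcal W$.

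The deficit and surplus of client $k$ in class $i$ are $a_i^k=(p_i-p_i^k)_+$ and $b_i^k=(p_i^k-p_i)_+$. With $EMD_k=\|p^k-p\|_1$, they satisfy
$$\sum_ia_i^k=\sum_ib_i^k=\frac{EMD_k}{2},\qquad \sum_k\nu_ka_i^k=\sum_k\nu_kb_i^k=:\bar a_i. \tag{1}$$
The synthesis rule of [1] drops the surplus and fills the deficit with generated data. The resulting loss is
$$F_{k,A}=\sum_i\min\{p_i,p_i^k\}L_i+\sum_ia_i^kG_i=F+\sum_ia_i^k(G_i-L_i).$$

### B. Client's Attributes

**Assumption 1.** The functions $L_i$ and $G_i$ are convex and differentiable, and on $\mathcal W$:

1. their gradients are $\rho$-Lipschitz;
2. $\|\nabla L_i-\nabla L_{i'}\|\le 2g_{data}$ for all $i,i'$;
3. $\|\nabla L_i-\nabla G_i\|\le g_{diff}$ for all $i$.

Following [1], define
$$\lambda_k=EMD_k\,g_{data},\qquad \lambda_{k,A}=\tfrac12EMD_k\,g_{diff}=\theta\lambda_k,\qquad \theta=\frac{g_{diff}}{2g_{data}}.$$
By (1), $F_k-F$ is $\lambda_k$-Lipschitz and $F_{k,A}-F$ is $\lambda_{k,A}$-Lipschitz. We write $\Lambda=\sum_k\nu_k\lambda_k$ and $\Lambda_A=\sum_k\nu_k\lambda_{k,A}$.

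### C. Training Protocols

A protocol knows $\mathcal W$, the weights, the label distributions and the constants above. It may be randomized.

In each of $T$ rounds, every party makes up to $Q$ adaptive queries for values and gradients at points of $\mathcal W$. Client $k$ may query $L_i$ if $p_i^k>0$. The server and all clients may query every $G_i$. At the end of the round the parties exchange arbitrary messages. After round $T$ the server outputs $\hat w\in\mathcal W$.

The budget $Q$ can be any finite number that does not depend on $d$. This is the intermittent communication model of [14], with a generator added. It also covers clients that synthesize adaptively during training, a mode that [1] leaves to future work.

### D. Min-Max Accuracy Loss

Fix $\rho,D,\Lambda,\Lambda_A>0$. Let $M_{loss}(T)$ be the infimum over protocols of the worst-case value of $\mathbb E F(\hat w)-F(w^*)$. The worst case ranges over all dimensions, client populations and losses that satisfy Assumption 1 with parameters at most these values.

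**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $T\ge1$,*
$$M_{loss}(T)\le C\min\left\{\frac{\rho D^2}{T^2},\ \frac{\Lambda D}{T},\ \frac{\Lambda_AD}{T^{2/3}}\right\},$$
$$M_{loss}(T)\ge c\min\left\{\frac{\rho D^2}{T^2},\ \frac{\Lambda D}{T},\ \frac{\Lambda_AD}{T^{2/3}\log^{1/3}(2T)}\right\}.$$

The proof is assembled in Section IV from Theorems 2 and 3.

**Remark 1:** The first two terms are the known rates without a generator (see Section VI). Our contribution is the third term, together with the fact that nothing beats the minimum of the three. The number of rounds needed for a small error $\epsilon$ is
$$\tilde\Theta\Big(\min\big\{D\sqrt{\rho/\epsilon},\ \Lambda D/\epsilon,\ (\theta\Lambda D/\epsilon)^{3/2}\big\}\Big).$$

**Remark 2:** Up to the logarithm, a generator changes the effective heterogeneity from $\Lambda$ to $\Lambda\min\{1,\theta T^{1/3}\}$. One round of training on the enhanced datasets gives error of order $\theta\Lambda D$. If the smoothness term is not the smallest, the generator remains useful down to error about $\theta^3\Lambda D$. Below that level it has no worst-case value.

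## III. Training with AIGC Service

Our clients add the generated samples prescribed in [1], but they keep their surplus real data. The surplus is offset by a linear correction, computed from the generated data of the clients that lack those classes.

### A. Client's Local Update

The procedure $\mathrm{Local}(\Phi,z,\kappa)$ applies weighted dual averaging [18] to $\Phi+\frac\kappa2\|\cdot-z\|^2$. Let $\bar g_0$ be a gradient estimate of $\Phi$ at any point of $\mathcal W$. For $j\ge1$, set
$$v_j=\Pi_{\mathcal W}(z-\bar g_{j-1}/\kappa),\qquad \bar g_j=\bar g_{j-1}+\tfrac{2}{j+1}(g_j-\bar g_{j-1}),$$
where $g_j$ estimates $\nabla\Phi(v_j)$. Put $\pi_j=2j/(h(h+1))$ for $j\le h$. The procedure returns three points:

- the average $\hat w=\sum_{j\le h}\pi_jv_j$;
- the last point $w^+=v_{h+1}$;
- a *snapshot* $v$, equal to $v_j$ with probability $\pi_j$.

**Assumption 2.** Each estimate is unbiased given the past, and any two estimates within one call differ by at most $M>0$ in norm.

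Exact gradients of the losses used below satisfy this with $M=2\rho D$. If the class losses are $\beta$-Lipschitz and the noise has norm at most $\psi$, then $M=4\beta+2\psi$ suffices.

### B. Server's Coordination

An *epoch* consists of $m$ rounds of inexact consensus ADMM. Its inputs are convex losses $\Phi_k$, numbers $\alpha,\delta_k>0$ and a center $z^0\in\mathcal W$. Put $\bar\delta=\sum_k\nu_k\delta_k$, $\omega_k=\nu_k\delta_k/\bar\delta$ and $u_k^0=0$. Round $t$ computes
$$(\hat w_k^t,w_k^{t,+},v_k^t)=\mathrm{Local}(\Phi_k,\ z^{t-1}-u_k^{t-1},\ \alpha\delta_k),$$
$$y^t=\sum_k\omega_k\hat w_k^t,\qquad z^t=\sum_k\omega_kw_k^{t,+},\qquad u_k^t=u_k^{t-1}+\hat w_k^t-y^t .$$
The epoch returns the center $z^m$, the averages $\bar w_k=\frac1m\sum_t\hat w_k^t$, and snapshots $v_k$ drawn uniformly from $v_k^1,\dots,v_k^m$.

Given snapshots $v_k$, the *tangent* of a class with $\bar a_i>0$ is
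$$H_i(w)=\frac1{\bar a_i}\sum_k\nu_ka_i^k\big[G_i(v_k)+\langle\nabla G_i(v_k),w-v_k\rangle\big]. \tag{2}$$
It is affine and lies below $G_i$. Classes with $\bar a_i=0$ need no tangent. The gradients in (2) involve generated data only, and we take them to be exact. Clients upload them with the last message of an epoch.

**Algorithm 1: FL with tangent-corrected synthesis**

*Input:* integers $m,h\ge1$ and a point $z\in\mathcal W$.

1. Set $\alpha=m/D$, $\tau=M\sqrt{m/h}$ and $\delta_k=2\lambda_{k,A}+\tau$.
2. In one warm-up round, each client runs $\mathrm{Local}(F_{k,A},z,2M/(D\sqrt h))$. Form tangents $H_i^0$ from the snapshots.
3. For $s=1,\dots,m^2$, run one epoch from the current center with
$$\Phi_k^s=F_k+\sum_ia_i^kG_i-\sum_ib_i^kH_i^{s-1}.$$
Set $w^s=\sum_k\nu_k\bar w_k$, and form $H_i^s$ from the new snapshots.
4. Return $\hat w=m^{-2}\sum_sw^s$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 uses $T=m^3+1$ rounds and satisfies*
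$$\mathbb EF(\hat w)-F(w^*)\le\frac{3\Lambda_AD}{(T-1)^{2/3}}+\frac{5MD}{\sqrt{h(T-1)}}. \tag{3}$$

The proof is in Appendix A. It does not use items 1 and 2 of Assumption 1.

**Remark 3:** Two errors determine the exponent. Stale tangents cost about $\Lambda_AD\,m/T$. Restarting the multipliers in each epoch costs about $\Lambda_AD/\sqrt{mT}$. They balance at $m=T^{1/3}$. The second term of (3) is the usual error of $h(T-1)$ stochastic gradient steps on one machine.

**Proposition 1.** *Under Assumptions 1 and 2, the following expected errors are achievable.*

*(a) With no generator: $\Lambda D/T+3MD/\sqrt{hT}$.*

*(b) With a generator at the server only, and $T=m^3$: $3g_{diff}D/T^{2/3}+8MD/\sqrt{hT}$.*

The proof is also in Appendix A. Part (a) recovers a known rate. Part (b) shows that when the average $EMD_k$ is of order one, the server obtains the order of (3) without any synthesis by the clients.

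## IV. Worst-Case Scenario

### A. Convex Losses

Two clients suffice for the lower bound. They have equal weights and client $i$ holds only class $i$, so $EMD_1=EMD_2=1$.

**Theorem 3.** *Fix $T,Q\ge1$, $\varepsilon>0$ and $0<r\le r'$. Put $N=T+1$ and $\ell=\log_2(N^2+1)$. For some $d=O(N^5(r'/r)^2\log(NQ))$, there is a random two-client instance on the ball $\mathcal W=\{w\in\mathbb R^d:\|w\|\le r'\}$ that satisfies Assumption 1 with*
$$\rho=\frac{8\varepsilon N^2}{r^2},\qquad \Lambda=\frac{3\varepsilon N}{r},\qquad \Lambda_A=\frac{5\varepsilon N^{2/3}\ell^{1/3}}{r}. \tag{4}$$
*The instance has a point $w^\circ$ of norm $r$ such that every $T$-round protocol with budget $Q$ satisfies*
$$\Pr\big[F(\hat w)\ge F(w^\circ)+\varepsilon/3\big]\ge3/4 .$$

The proof is in Appendix B.

*Proof of Theorem 1:* For the lower bound, use Theorem 3 with $r=r'=D/2$ and
$$\varepsilon=\min\Big\{\frac{\rho r^2}{8N^2},\ \frac{\Lambda r}{3N},\ \frac{\Lambda_Ar}{5N^{2/3}\ell^{1/3}}\Big\}.$$
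The expected error is at least $\varepsilon/4$. Moreover $N\le2T$ and $\ell\le3\log_2(2T)$.

For the upper bound, Nesterov's method [19, Theorem 2] has error at most $2\rho D^2/T^2$ after $T$ gradients of $F$ at points of $\mathcal W$. Each gradient takes one round. For the other two terms, use exact gradients and $M=2\rho D$. A large $h$, independent of $d$, then makes the terms containing $M$ negligible.

Proposition 1(a) gives the second term. For $T\ge2$, Theorem 2 with $m=\lfloor(T-1)^{1/3}\rfloor\ge T^{1/3}/2$ gives the third. For $T=1$, average near-minimizers of the $F_{k,A}$. Since $F_{k,A}-F$ is $\lambda_{k,A}$-Lipschitz, the error is at most $2\Lambda_AD$. ∎

### B. Strongly Convex Losses

The analysis in [1] assumes strong convexity. In that case the exponent doubles.

**Proposition 2.** *Suppose in addition that all $L_i$ and $G_i$ are $\mu$-strongly convex. Then error $C\Lambda_A^2/(\mu T^{4/3})$ is achievable in $T$ rounds. If $\rho\ge25\mu(T+1)^2$, $\Lambda\ge\Lambda_A(T+1)^{1/3}$ and $D\ge\Lambda_A/\mu$, every protocol has worst-case error at least*
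$$\frac{c\,\Lambda_A^2}{\mu T^{4/3}\log^{2/3}(2T)}.$$

*Proof:* Use exact gradients, and replace each tangent (2) by its average over the choice of snapshots. Algorithm 1 becomes deterministic, and the proof of (3) is unchanged. For large $h$ its error is at most $4\Lambda_AD/m^2$.

In a first round, a client with $\lambda_{k,A}\le\Lambda_A$ minimizes $F_{k,A}$ to accuracy $\Lambda_A^2/\mu$. Its output $w$ satisfies
$$\tfrac\mu2\|w-w^*\|^2\le F(w)-F(w^*)\le\Lambda_A\|w-w^*\|+\Lambda_A^2/\mu .$$
Hence $\|w-w^*\|\le3\Lambda_A/\mu$, and its error is at most $4\Lambda_A^2/\mu$.

Given $\|w-w^*\|\le r$, run Algorithm 1 on the part of $\mathcal W$ within distance $r$ of $w$, with $m=\lceil8\sqrt{\Lambda_A/(\mu r)}\rceil$. The new error is at most $\mu r^2/8$, so the distance bound halves. After $j$ such stages, the error is $O(4^{-j}\Lambda_A^2/\mu)$ and $O(2^{3j/2})$ rounds have been used. This proves the upper bound.

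For the lower bound, apply Theorem 3 with $r=\Lambda_A/(15\mu N^{2/3}\ell^{1/3})$, $r'=D/2$ and $\varepsilon=3\mu r^2$. Add the known function $\frac\mu2\|w\|^2$ to all four losses. By (4) and the hypotheses, the instance is admissible. With probability at least $3/4$, the error is at least $\varepsilon/3-\mu r^2/2=\mu r^2/2$. ∎

## V. Server's Optimal Strategy

As in [1], the server minimizes $\gamma_1$ times the accuracy loss plus $\gamma_2$ times the total payment. We measure accuracy loss by the worst-case error and let the server choose the training protocol too.

We consider a server that recruits all clients at a flat price per round, regardless of the amount of local work. Client $k$ has $d_k$ samples and unit cost $s_k$, and one use of a generated sample costs $s_{AI}$. Under complete information, the smallest individually rational payments per round are
$$R_L=\sum_kd_ks_k,\qquad R_A=R_L+\tfrac12s_{AI}\sum_kd_k\,EMD_k,$$
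without and with synthesis, respectively. The server chooses between a mode with no generator and a mode in which the clients synthesize. These are the two modes induced by the mechanism of [1], whose switching threshold is common to all clients.

**Proposition 3.** *Let $\Gamma=\gamma_1\Lambda D/(\gamma_2R_L)\ge1$ and $\chi=R_A/R_L$, and suppose $\rho\ge\Lambda\sqrt\Gamma/D$. Define*
$$\mathcal C^*=\gamma_2R_L\min\big\{\Gamma^{1/2},\ \chi+(\theta\Gamma)^{3/5}\chi^{2/5}\big\}.$$
*The server's minimum cost over modes, protocols and $T$ lies between $c\,\mathcal C^*/\log^{1/5}(2\Gamma)$ and $C\,\mathcal C^*$.*

*Proof:* Measure costs in units of $\gamma_2R_L$. For the upper bound, take $T=\lceil\Gamma^{1/2}\rceil$ without synthesis or $T=\lceil(\theta\Gamma/\chi)^{3/5}\rceil$ with it.

For the lower bound we may assume $T\le\sqrt\Gamma$, since otherwise the payments exceed $\sqrt\Gamma$. Then $\rho D^2/T^2\ge\Lambda D/T$. A protocol with no generator also fails on the instance of Theorem 3 with $G_i$ replaced by $L_i$. Its cost is therefore at least $c\Gamma/T+T=\Omega(\sqrt\Gamma)$. With synthesis, Theorem 1 gives a cost of at least
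$$c\min\Big\{\frac\Gamma T,\ \frac{\theta\Gamma}{T^{2/3}\log^{1/3}(2\Gamma)}\Big\}+\chi T .$$
The claim follows from $T\ge1$, $\chi\ge1$ and the weighted AM–GM inequality. ∎

**Remark 4:** Up to constants and logarithms, paying for synthesis is preferable exactly when
$$\chi^2\ \lesssim\ \Gamma\ \lesssim\ \theta^{-6}\chi^{-4}.$$
This range is nonempty when $\theta\chi\lesssim1$. A server that values accuracy very highly should spend its money on more rounds with real data.

**Remark 5:** Suppose the server knows the label distributions, but knows only that $s_k\le s_{max}$. It can post the unit price $s_{max}$ and reimburse synthesis. This increases its cost by a factor of at most $s_{max}\sum_kd_k/R_L$. We do not address strategic reporting of label distributions.

## VI. Related Work

Generative rebalancing has been studied by Jeong et al. [2] and Li et al. [3], and recently under generation budgets by Lee et al. [4]. The quality measure, synthesis rule and cost model used here come from Huang et al. [1]. Li et al. [5] also assume a uniform gradient error. They show how mixing in synthetic data changes the parameters of a smoothness-dependent FedAvg bound. Zhang et al. [6] treat synthetic pre-training as biased descent to a neighborhood of a solution. These works do not determine a min-max rate.

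Woodworth, Mishchenko and Bach [7] and Chayti and Karimireddy [8] remove the bias of a proxy loss by linear corrections. Their gains rest on Hessian similarity, which under Assumption 1 can be as poor as $\rho$.

Without a generator, Arjevani and Shamir [9] proved round lower bounds of order $\sqrt{\rho/\epsilon}$ and $\Lambda/\epsilon$, for a structured class of methods, by splitting a chain between two machines. Primal-dual methods attain $1/T$ rates [10], [11], and Zhang and Jaillet [12] give versions that depend on gradient similarity. A term $T^{-2/3}$ also occurs in the analysis of local SGD [13], but it grows with $\rho$ and has a different origin.

Our proofs use several established ideas. The epoch analysis follows the standard one for ADMM [15], and the use of both an averaged and a last local iterate follows communication sliding [11]. Replacing a subtracted convex function by a tangent is the difference-of-convex principle [16], and the resulting telescoping is that of Bregman proximal methods [17]. The lower bound uses the split chain of [9] and the random rotations of [14], [20]. The new elements are the exchange of class tangents with restarted multipliers, and a convex generator that imitates the chain without revealing it.

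## VII. Conclusion

We determined the min-max value of an imperfect generator in convex FL, up to a factor $(\log T)^{1/3}$. Its bias can be removed at rate $\theta\Lambda D/T^{2/3}$, and this exponent is optimal. Whether the logarithm can be removed remains open. The lower bound concerns black-box access in high dimension and the worst label partition, so particular models and partitions may permit faster training.

## Appendix A. Proofs of Theorem 2 and Proposition 1

Write $V_\Phi(w,v)=\Phi(w)-\Phi(v)-\langle\nabla\Phi(v),w-v\rangle$, which is nonnegative for convex $\Phi$. Expectations in Lemmas 1 and 2 are conditional on the inputs of the procedure.

**Lemma 1.** *Let $q=\frac\kappa2\|\cdot-z\|^2$. The outputs of $\mathrm{Local}(\Phi,z,\kappa)$ satisfy*
$$\mathbb E\Big[\Phi(\hat w)-\Phi(w^*)+V_\Phi(w^*,v)+q(\hat w)-q(w^*)+\tfrac\kappa2\|w^+-w^*\|^2\Big]\le\frac{2M^2}{\kappa h}.$$

*Proof:* Let $\Psi(g)=\min_{w\in\mathcal W}\{\langle g,w\rangle+q(w)\}$. The minimizer for $\bar g_{j-1}$ is $v_j$, so strong convexity gives
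$$\Psi(\bar g_j)\ge\Psi(\bar g_{j-1})+\langle\bar g_j-\bar g_{j-1},v_j\rangle-\frac{\|\bar g_j-\bar g_{j-1}\|^2}{2\kappa}.$$
Multiply by $A_j=j(j+1)/2$. Since $\bar g_j-\bar g_{j-1}=(j/A_j)(g_j-\bar g_{j-1})$ and $\|g_j-\bar g_{j-1}\|\le M$,
$$A_j\Psi(\bar g_j)\ge A_{j-1}\Psi(\bar g_{j-1})+j\big[\langle g_j,v_j\rangle+q(v_j)\big]-M^2/\kappa .$$
Sum over $j\le h$ and divide by $A_h$. We have $\bar g_h=\sum_j\pi_jg_j$ and
$$\Psi(\bar g_h)\le\langle\bar g_h,w^*\rangle+q(w^*)-\tfrac\kappa2\|w^+-w^*\|^2 .$$
Therefore
$$\sum_j\pi_j\big[\langle g_j,v_j-w^*\rangle+q(v_j)\big]-q(w^*)+\tfrac\kappa2\|w^+-w^*\|^2\le\frac{2M^2}{\kappa h}.$$
Finally, $\mathbb E\langle g_j,v_j-w^*\rangle=\mathbb E[\Phi(v_j)-\Phi(w^*)+V_\Phi(w^*,v_j)]$. Jensen's inequality for $\Phi+q$ completes the proof. ∎

**Lemma 2.** *Let $\bar y=\frac1m\sum_ty^t$ and $\xi=\frac{2M^2}{\alpha h}\sum_k\nu_k/\delta_k$. For any positive weights $\nu_k$, one epoch satisfies*
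$$\begin{aligned}&\mathbb E\sum_k\nu_k\Big[\Phi_k(\bar w_k)-\Phi_k(w^*)+\delta_k\|\bar w_k-\bar y\|+V_{\Phi_k}(w^*,v_k)\Big]\\&\qquad\le\frac{\alpha\bar\delta}{2m}\,\mathbb E\big[\|z^0-w^*\|^2-\|z^m-w^*\|^2\big]+\frac{\bar\delta}{2\alpha m}+\xi .\end{aligned}$$

*Proof:* Write $\|u\|_\omega^2=\sum_k\omega_k\|u_k\|^2$. By induction, $\sum_k\omega_ku_k^t=0$. Hence
$$\sum_k\omega_k\|\hat w_k^t-z^{t-1}+u_k^{t-1}\|^2=\|u^t\|_\omega^2+\|y^t-z^{t-1}\|^2,$$
$$\sum_k\omega_k\|w^*-z^{t-1}+u_k^{t-1}\|^2=\|u^{t-1}\|_\omega^2+\|z^{t-1}-w^*\|^2 .$$
Also $\sum_k\omega_k\|w_k^{t,+}-w^*\|^2\ge\|z^t-w^*\|^2$. Apply Lemma 1 to every call, weight by $\nu_k$, and average over $t$. Telescoping and Jensen's inequality give
$$\begin{aligned}&\mathbb E\sum_k\nu_k\big[\Phi_k(\bar w_k)-\Phi_k(w^*)+V_{\Phi_k}(w^*,v_k)\big]\\&\qquad\le\frac{\alpha\bar\delta}{2m}\,\mathbb E\big[\|z^0-w^*\|^2-\|z^m-w^*\|^2-\|u^m\|_\omega^2\big]+\xi .\end{aligned}$$
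Since $u_k^m=m(\bar w_k-\bar y)$,
$$\sum_k\nu_k\delta_k\|\bar w_k-\bar y\|\le\frac{\bar\delta}{m}\|u^m\|_\omega\le\frac{\alpha\bar\delta}{2m}\|u^m\|_\omega^2+\frac{\bar\delta}{2\alpha m}.$$
Adding the last two inequalities proves the lemma. ∎

*Proof of Theorem 2:* Define the potential
$$\Delta_s=\sum_i\bar a_i\big(G_i-H_i^s\big)(w^*)=\sum_k\nu_k\sum_ia_i^kV_{G_i}(w^*,v_k)\ge0,$$
where the $v_k$ are the snapshots of epoch $s$. By (1) and the convexity of $F_k$,
$$\sum_k\nu_k\Phi_k^s(w^*)=F(w^*)+\Delta_{s-1},\qquad \sum_k\nu_kV_{\Phi_k^s}(w^*,v_k)\ge\Delta_s. \tag{5}$$

Let $E_k=\sum_i(a_i^k-b_i^k)(L_i-G_i)$. This function is $2\lambda_{k,A}$-Lipschitz, and $\sum_k\nu_kE_k\equiv0$ by (1). Because $H_i^{s-1}\le G_i$,
$$F=F_k+\sum_i(a_i^k-b_i^k)G_i+E_k\le\Phi_k^s+E_k .$$
Using the convexity of $F$ and subtracting $\sum_k\nu_kE_k(\bar y)=0$, we obtain
$$F(w^s)\le\sum_k\nu_kF(\bar w_k)\le\sum_k\nu_k\big[\Phi_k^s(\bar w_k)+\delta_k\|\bar w_k-\bar y\|\big]. \tag{6}$$

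By (5) and (6), the left side of Lemma 2 is at least $\mathbb E[F(w^s)-F(w^*)+\Delta_s-\Delta_{s-1}]$. Average over the $m^2$ epochs. Both the potentials and the distances of the centers telescope. With $\alpha=m/D$, this gives
$$\mathbb EF(\hat w)-F(w^*)\le\frac{\mathbb E\Delta_0+\bar\delta D}{m^2}+\xi. \tag{7}$$

In the warm-up round, Lemma 1 yields
$$\mathbb E\big[F_{k,A}(\hat w_k)-F_{k,A}(w^*)+V_{F_{k,A}}(w^*,v_k)\big]\le2MD/\sqrt h .$$
Since $w^*$ minimizes $F$, we have $F_{k,A}(\hat w_k)-F_{k,A}(w^*)\ge-\lambda_{k,A}D$. Also $V_{F_{k,A}}\ge\sum_ia_i^kV_{G_i}$. Hence $\mathbb E\Delta_0\le\Lambda_AD+2MD/\sqrt h$.

Finally, $\bar\delta=2\Lambda_A+\tau$ and $\xi\le2M^2/(\alpha h\tau)=2MD/\sqrt{m^3h}$. Substituting in (7) proves (3). ∎

*Proof of Proposition 1:* (a) Run one epoch with $m=T$, $\Phi_k=F_k$, $\alpha=1/D$ and $\delta_k=\lambda_k+M\sqrt{T/h}$. Inequality (6) holds with $E_k=F-F_k$, and Lemma 2 gives the bound.

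(b) Let the server join each epoch as participant $0$, with $\nu_0=1$ and $\Phi_0=G:=\sum_ip_iG_i$. Let $H_i^s$ be the tangent of $G_i$ at the server's snapshot. For $k\ge1$ use $\Phi_k^s=F_k-\sum_ip_i^kH_i^{s-1}$. Set every $\delta_k=g_{diff}+\tau$ and take $w^s=\bar w_0$.

Relations (5) hold, with sums over $k\ge0$, for $\Delta_s=V_G(w^*,v_0)$. The function $e_k=\sum_ip_i^k(L_i-G_i)$ is $g_{diff}$-Lipschitz and at most $\Phi_k^s$. Since $F=G+\sum_{k\ge1}\nu_ke_k$,
$$F(\bar w_0)\le\sum_{k\ge0}\nu_k\big[\Phi_k^s(\bar w_k)+g_{diff}\|\bar w_k-\bar y\|\big].$$
This replaces (6), so (7) holds with $\bar\delta=2(g_{diff}+\tau)$ and $\xi\le4MD/\sqrt{m^3h}$.

Before training, the server performs the warm-up alone on $G$ and publishes the tangents with the task. As above, $\mathbb E\Delta_0\le g_{diff}D+2MD/\sqrt h$. Substitution gives the claim. ∎

## Appendix B. Proof of Theorem 3

### 1) The real losses

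Let $\mathcal S=\{x\in\mathbb R^N:1\ge x_1\ge\dots\ge x_N\ge0\}$. By convention, $x_j=1$ for $j\le0$ and $x_j=0$ for $j>N$. Put $\sigma_t=x_t-x_{t+1}$ and $\sigma(I)=\sum_{t\in I}\sigma_t$. For $x\in\mathcal S$, the vector $\sigma$ is a probability distribution on $\{0,\dots,N\}$.

Let $P_l$ set all coordinates after the $l$-th to zero. It maps $\mathcal S$ into itself and moves all mass beyond $l$ to $l$.

For $i=1,2$, define
$$O_i=\{0\le t<N:\ t\equiv i \!\!\pmod 2\},\qquad J_i=\{0,\dots,N\}\setminus O_i,\qquad f_i(x)=\sigma(O_i).$$
Each $f_i$ is affine on $\mathbb R^N$, with gradient in $\{0,\pm1\}^N$. Moreover $f_1+f_2=1-x_N$, $f_i(\mathbf 1)=0$, and
$$f_i(P_lx)\le f_i(x)\qquad\text{for }x\in\mathcal S,\ l\in J_i. \tag{8}$$

### 2) The generated losses

The generator must satisfy (8) for every $l$, while its gradient error stays far below $\sqrt N$. Let $m=\lceil(N/\ell)^{1/3}\rceil$ and $I_j=\{j-m,\dots,j-1\}$. Define the convex function
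$$\tilde f_i(x)=f_i(x)+\frac1m\sum_{j=1}^{N+m}\max\{x_j,\ \sigma(I_j\cap J_i)\}.$$

**Lemma 3.** *(a) For all $x\in\mathcal S$ and $0\le l\le N$, we have $\tilde f_i(P_lx)\le\tilde f_i(x)$.*

*(b) On $\mathcal S$, the difference $\tilde f_i-f_i$ is the sum of a $5N^{1/6}\ell^{1/3}$-Lipschitz function and a function with values in $[0,2/N]$.*

*Proof:* Group the indices $j$ by residue modulo $m$. The windows $I_j$ of one group are disjoint and cover $\{0,\dots,N\}$.

(a) The function $\tilde f_i$ is the average over the $m$ groups of $\sum_jB_j$, where
$$B_j=\sigma(I_j\cap O_i)+\max\{x_j,\sigma(I_j\cap J_i)\}\ge\sigma(I_j).$$
Fix a group, and let $I_j$ be its window containing $l$. Applying $P_l$ leaves the terms of earlier windows unchanged. Before truncation, the remaining terms sum to at least the mass of their windows, which is $x_{j-m}$. After truncation, $B_j=x_{j-m}$ and the later terms vanish.

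(b) Define
$$E(x)=\frac1m\sum_{j=1}^Nx_j+\frac1m\sum_{j=1}^{N+m}\big(\sigma(I_j\cap J_i)-x_j-N^{-2}\big)_+ .$$
Then $0\le\tilde f_i-f_i-E\le(N+m)/(mN^2)\le2/N$.

Call $j$ *active* at $x\in\mathcal S$ if its term in the second sum is positive. Since $x_{j-m}=x_j+\sigma(I_j)$, an active $j$ satisfies
$$x_{j-m}+N^{-2}>2\,(x_j+N^{-2}).$$
The sequence $x_j+N^{-2}$ is nonincreasing and lies in $[N^{-2},1+N^{-2}]$. Each group therefore has at most $\ell$ active indices.

The active terms of one group add up to $\sigma(I)-\sum_{j\text{ active}}x_j$ plus a constant, for a set $I$ of size at most $m\ell$. The gradient of $\sigma(I)$ has entries in $\{0,\pm1\}$, at most $2|I|$ of them nonzero. So this affine function has gradient norm at most $\sqrt{2m\ell}+\sqrt\ell\le2.5\sqrt{m\ell}$.

Averaging over the groups, the convex function $E$ has at every point of $\mathcal S$ a subgradient of norm at most
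$$\sqrt N/m+2.5\sqrt{m\ell}\le5N^{1/6}\ell^{1/3}.$$
Here we used $\ell\le2N$, which implies $m\le2(N/\ell)^{1/3}$. Thus $E$ has the stated Lipschitz constant on $\mathcal S$. ∎

### 3) Smoothing

Put $\eta=1/(16N^2)$ and $\varphi(v)=4N\operatorname{dist}(v,[-\eta,\eta]^N)^2$. For a continuous convex function $f$ on $\mathcal S$, define
$$f^\circ(x)=\min_{z\in\mathcal S}\{f(z)+\varphi(x-z)\},\qquad x\in\mathbb R^N .$$
We use the standard properties of infimal convolution with a smooth convex function. The function $f^\circ$ is convex with $8N$-Lipschitz gradient. For any minimizer $z$, its gradient is $y=\nabla\varphi(x-z)$, and $f(z')\ge f(z)+\langle y,z'-z\rangle$ for all $z'\in\mathcal S$.

**Lemma 4.** *(a) Suppose $f(P_lz)\le f(z)$ on $\mathcal S$. If $|x_j|<\eta$ for all $j>l$, then $f^\circ$ and $f^\circ\circ P_l$ have the same value and gradient at $x$.*

*(b) Let $f,f'$ be continuous and convex on $\mathcal S$. Suppose $f'-f$ is the sum of a $\beta$-Lipschitz function, with $\beta\le9\sqrt N$, and a function with values in $[0,2/N]$. Then $\|\nabla f^\circ-\nabla f'^\circ\|\le\beta+5$ everywhere.*

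*(c) We have $f_i^\circ\ge f_i-1/8$ on $\mathbb R^N$, and $f_i^\circ(\mathbf 1)\le0$.*

*Proof:* (a) The function $\varphi$ is a sum of nonnegative coordinate functions that vanish on $[-\eta,\eta]$. Replacing $z$ by $P_lz$ therefore increases neither $f(z)$ nor $\varphi(x-z)$, and the same holds with $P_lx$ in place of $x$. When $z=P_lz$, we have $\varphi(x-z)=\varphi(P_lx-z)$. So $f^\circ(x)=f^\circ(P_lx)$. This holds on an open set, so the gradients also agree.

(b) Let $z,z'$ be minimizers at $x$, let $y,y'$ be the two gradients, and put $e=\|y-y'\|$. Cocoercivity of $\nabla\varphi$ and the two subgradient inequalities give
$$\frac{e^2}{8N}\le\langle y-y',z'-z\rangle\le(f'-f)(z)-(f'-f)(z')\le\beta\|z-z'\|+\frac2N .$$
Both $x-z-y/(8N)$ and $x-z'-y'/(8N)$ lie in $[-\eta,\eta]^N$. Hence $\|z-z'\|\le e/(8N)+2\eta\sqrt N$. It follows that
$$e^2\le\beta e+\beta/\sqrt N+16\le\beta e+25,$$
and so $e\le\beta+5$.

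(c) If $x-z$ is at distance $s$ from the cube, then $f_i(z)\ge f_i(x)-N\eta-\sqrt Ns$. Now $N\eta\le1/32$ and $4Ns^2-\sqrt Ns\ge-1/16$, which proves the first claim. For the second, take $z=\mathbf 1$. ∎

Since $5N^{1/6}\ell^{1/3}\le9\sqrt N$, Lemmas 3(b) and 4(b) give
$$\|\nabla\tilde f_i^\circ-\nabla f_i^\circ\|\le10N^{1/6}\ell^{1/3},\qquad \|\nabla f_1^\circ-\nabla f_2^\circ\|\le2\sqrt N+5\le6\sqrt N. \tag{9}$$

### 4) The instance

Draw a uniformly random $d\times N$ matrix $U$ with orthonormal columns $U_1,\dots,U_N$. Let $X(w)=(\sqrt N/r)U^\top w$ and
$$L_i(w)=\varepsilon f_i^\circ(X(w)),\qquad G_i(w)=\varepsilon\tilde f_i^\circ(X(w)).$$
By (9), Assumption 1 holds with $\rho=8\varepsilon N^2/r^2$, $g_{data}=3\varepsilon N/r$ and $g_{diff}=10\varepsilon N^{2/3}\ell^{1/3}/r$. This is (4).

The point $w^\circ=rU\mathbf 1/\sqrt N$ has norm $r$. By Lemma 4(c), $F(w^\circ)\le0$ and
$$|X_N(w)|<\eta\quad\Longrightarrow\quad F(w)\ge\varepsilon\Big(\frac{1-\eta}2-\frac18\Big)\ge\frac\varepsilon3. \tag{10}$$

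### 5) One coordinate per round

Fix the protocol's random seed. In round $t$, give the server the index $l=t-1$. Give client $i$ the least $l\in J_i$ with $l\ge t-1$. In all cases $t-1\le l\le t$.

Consider a *censored run*, in which the oracles of each party use $P_lX(w)$ in place of $X(w)$. By induction on $t$, everything communicated before round $t$ depends only on $U_1,\dots,U_{t-1}$. The queries of a party in round $t$ thus depend only on $U_1,\dots,U_l$. The output depends only on $U_1,\dots,U_T$, and we give it the index $l=T$.

Let $w$ be a query or the output, with index $l$, and let $j>l$. Given $U_1,\dots,U_l$, the column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. The spherical cap bound and $\|w\|\le r'$ give
$$\Pr\big[|X_j(w)|\ge\eta\big]\le2\exp\Big(-\frac{(d-N)\eta^2r^2}{2Nr'^2}\Big).$$
There are at most $(3TQ+1)N$ pairs $(w,j)$. For $d$ of the stated order, with probability at least $3/4$ all of them satisfy $|X_j(w)|<\eta$.

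On this event, (8) and Lemmas 3(a) and 4(a) show that every censored answer equals the true answer. By induction on the queries, the true run coincides with the censored run. Its output then satisfies $|X_N(\hat w)|<\eta$, because $N=T+1$. Applying (10) and averaging over the seed completes the proof. ∎
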